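\documentclass[11pt,a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\dotp}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[2][2]{\| #2 \|_{#1}}
\newcommand{\Anorm}[1]{\norm[A]{#1}}
\newcommand{\Span}{\mathop{\mathrm{span}}}
\newcommand{\eff}{\mathrm{eff}}

\begin{document}

\title{The Deflated Conjugate Gradient Method:
  A Direct Proof of the Convergence and Perturbation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
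\maketitle

\begin{abstract}
  The convergence of the deflated conjugate gradient method for a self-adjoint
  positive definite matrix is controlled by the effective condition number of
  the deflated matrix. Kahl and Rittich showed that the weak approximation
  constant of a proper deflation subspace determines the smallest non-zero
  eigenvalue of this matrix, and so bounds the effective condition number.
  Their proof rests on a spectral correspondence from two-grid theory.

  We prove their theorem, in full generality, by writing down one Rayleigh
  quotient. The quadratic form of the deflated matrix is a minimum over the
  deflation subspace, and its smallest non-zero eigenvalue is a minimum over
  the orthogonal complement. Together the two minima form the weak
  approximation constant. No inverse, matrix square root or auxiliary
  eigenvalue problem is needed.

  The resulting formula also gives their bounds for perturbed deflation
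  subspaces of the same dimension. If the unperturbed subspace is spanned by
  eigenvectors for the smallest eigenvalues, it yields a stronger bound of
  Rayleigh--Ritz type, which is quadratic in the angle of perturbation.
\end{abstract}

\begin{quote}
  \minisec{Keywords}
  conjugate gradients, deflation, weak approximation property,
  Rayleigh quotient, perturbation
\end{quote}

\section{Introduction}

Let $\K$ be $\mathbb{R}$ or $\mathbb{C}$, let $A \in \K^{n \times n}$ be
self-adjoint and positive definite, and suppose that
\begin{equation}\label{eq:system}
  A x = b
\end{equation}
is to be solved by the conjugate gradient (CG) method. Deflation, which goes
back to Nicolaides~\cite{Nic} and Dost\'al~\cite{Dos}, computes the component
of $x$ in a chosen \emph{deflation subspace} $\cS \subsetneq \K^n$ directly and
leaves the rest to the iteration. The iteration then works with a singular
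\emph{deflated matrix}, and its speed can be estimated from the ratio
$\kappa_\eff$ of the extreme non-zero eigenvalues of that matrix
\cite{FV,SYEG}.

The central theorem of Kahl and Rittich \cite[Theorem~3.4]{KR} connects this
ratio to multigrid theory. If $K$ is the weak approximation constant of $\cS$,
then the largest eigenvalue of the deflated matrix is at most $\norm{A}$, the
smallest non-zero one equals $\norm{A}/K$, and hence $\kappa_\eff \le K$. From
this they deduce that a perturbation of $\cS$ increases the bound by an amount
that is at most linear in the angle of perturbation
\cite[Theorem~4.2 and Proposition~4.3]{KR}.

Two proofs of the theorem are indicated in \cite{KR}. The first quotes a result
of Notay \cite[Theorem~2.1]{Not} (cf.\ \cite[Theorem~3.24]{Gau}), by which the
non-zero eigenvalues of the deflated matrix are the reciprocals of those of a
projection of $A^{-1}$. It then symmetrizes the projected matrix with
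$A^{-1/2}$ and changes variables in its Rayleigh quotient. The quoted result
can be replaced by the inversion formula for Schur complements, as recorded by
L\"uscher \cite[(3.14)]{Lue}, but one must still return from $A^{-1}$ to $A$.
The second proof identifies deflation with a multigrid cycle \cite{TNVE} and
applies the two-grid estimates of \cite{NN}.

The purpose of this note is to show that the passage to the inverse and back
can be omitted, as can the multigrid cycle. The Rayleigh quotient of the
deflated matrix itself gives the theorem in the single line~\eqref{eq:chain},
with both inequalities of the identity obtained at once.

The ingredients of this line are classical. The minimum property in
Lemma~\ref{lem:energy} is that of the Schur complement, or shorted operator,
of Kre\u{\i}n~\cite{Kre} and Anderson and Trapp~\cite{AT}. The freedom to shift
a vector by an element of the coarse space is a familiar device in two-grid
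theory. Ruge and St\"uben \cite{RS} use it for a one-sided estimate. Falgout,
Vassilevski and Zikatanov \cite{FVZ} use it to express their sharp two-grid
constant, which they derive from a saddle-point lemma, as an approximation
constant. Our contribution is the observation that for the theorem of
\cite{KR} this device and Rayleigh's principle are the whole proof. None of the
results just mentioned is assumed below.

Section~\ref{sec:review} recalls the method, and Section~\ref{sec:convergence}
contains the proof. In Section~\ref{sec:perturbation} we derive the
perturbation bounds of \cite{KR}, the one for eigenvector deflation in a
stronger form. The discussion of inexact inner solves in \cite{KR} is
independent of these results and is not treated here.

The following notation is used throughout. We write $\dotp{v}{w} = w^* v$ and
$\dotp{v}{w}_A = \dotp{Av}{w}$, with norms $\norm{\cdot}$ and $\Anorm{\cdot}$.
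The projections onto $\cS$ that are orthogonal in these two inner products are
$\pi(\cS)$ and $\pi_A(\cS)$, respectively. The symbol $\perp$ always refers to
the Euclidean inner product. The eigenvalues of $A$ are
$\norm{A} = \lambda_1 \ge \dots \ge \lambda_n > 0$, with orthonormal
eigenvectors $q_1, \dots, q_n$.

\section{Review of Deflated CG}\label{sec:review}

Fix a subspace $\cS \subsetneq \K^n$ and put $k := n - \dim \cS \ge 1$. The
deflated matrix is
\[
  B := A (I - \pi_A(\cS)) \,.
\]
If the columns of $V$ are a basis of $\cS$, then the solution of
\eqref{eq:system} has the component $\pi_A(\cS) x = V (V^* A V)^{-1} V^* b$ in
$\cS$. Deflated CG finds the other component as $(I - \pi_A(\cS)) \hat x$ by
applying CG to $B \hat x = (I - \pi_A(\cS))^* b$. We need only the following
standard facts about $B$, whose proof we include.

\begin{lemma}\label{lem:energy}
  The matrix $B$ is self-adjoint, its kernel is $\cS$, and
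  \begin{equation}\label{eq:energy}
    \dotp{Bv}{v} = \min_{s \in \cS} \Anorm{v + s}^2
    \quad \text{for all } v \in \K^n \,.
  \end{equation}
\end{lemma}
\begin{proof}
  Let $P = I - \pi_A(\cS)$. As $A$ is non-singular, $\ker B = \ker P = \cS$.
  Since $Pv$ is $A$-orthogonal to $w - Pw \in \cS$, we have
  $\dotp{Bv}{w} = \dotp{Pv}{w}_A = \dotp{Pv}{Pw}_A$. Thus $B$ is self-adjoint
  and $\dotp{Bv}{v} = \Anorm{Pv}^2$. By Pythagoras' theorem,
  $\Anorm{v+s}^2 = \Anorm{Pv}^2 + \Anorm{\pi_A(\cS) v + s}^2$ for $s \in \cS$,
  which gives \eqref{eq:energy}.
\end{proof}

So $B$ has exactly $k$ non-zero eigenvalues $\mu_1 \ge \dots \ge \mu_k > 0$.
Its \emph{effective condition number} is $\kappa_\eff := \mu_1 / \mu_k$. This
number is of interest because $i$ steps of deflated CG multiply the $A$-norm of
the error by at most
$2 \bigl( (\sqrt{\kappa_\eff} - 1)/(\sqrt{\kappa_\eff} + 1) \bigr)^i$; see
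\cite{FV,SYEG}.

\section{Convergence Analysis}\label{sec:convergence}

We normalize the weak approximation property as in \cite{KR}.

\begin{definition}
  The \emph{weak approximation constant} of $\cS$ is the smallest number $K$
  for which
  \begin{equation}\label{eq:wap}
    \norm{v - \pi(\cS) v}^2 \le \frac{K}{\norm{A}} \Anorm{v}^2
    \quad \text{for all } v \in \K^n \,.
  \end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem~3.4]{KR}}]\label{thm:main}
  Let $\cS \subsetneq \K^n$ be a subspace with weak approximation
  constant~$K$. Then
  \[
    \mu_1 \le \norm{A} \,, \qquad
    \mu_k = \frac{\norm{A}}{K} \,, \qquad \text{and hence} \qquad
    \kappa_\eff \le K \,.
  \]
\end{theorem}
\begin{proof}
  The choice $s = 0$ in \eqref{eq:energy} gives
  $\dotp{Bv}{v} \le \dotp{Av}{v}$, so $\mu_1 \le \norm{A}$.
  Rayleigh's principle on $(\ker B)^\perp = \cS^\perp$ and \eqref{eq:energy}
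  give
  \begin{equation}\label{eq:chain}
    \mu_k
    = \min_{0 \ne u \perp \cS} \frac{\dotp{Bu}{u}}{\norm{u}^2}
    = \min_{0 \ne u \perp \cS} \; \min_{s \in \cS}
        \frac{\Anorm{u+s}^2}{\norm{u}^2}
    = \min_{v \notin \cS} \frac{\Anorm{v}^2}{\norm{v - \pi(\cS) v}^2} \,.
  \end{equation}
  In the last step, $v = u + s$ runs through exactly the vectors outside
  $\cS$, and $u = v - \pi(\cS) v$. Since \eqref{eq:wap} holds trivially for
  $v \in \cS$, the last minimum is $\norm{A}/K$ by the definition of~$K$.
\end{proof}

\begin{remark}
  A self-adjoint positive definite preconditioner $M$ requires no further
  argument. The matrix $M^{-1} B$ is self-adjoint in the $M$-inner product, has
  kernel $\cS$, and satisfies $\dotp{M^{-1} B u}{u}_M = \dotp{Bu}{u}$. Reading
  \eqref{eq:chain} in that inner product shows that its smallest non-zero
  eigenvalue is
  $\min_{v \notin \cS} \Anorm{v}^2 / \norm[M]{v - \pi_M(\cS) v}^2$. When $M$ is
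  a symmetrized smoother, this is the reciprocal of the two-grid constant of
  \cite{FVZ}.
\end{remark}

\section{Perturbation of Deflation Subspaces}\label{sec:perturbation}

Let $\tS$ be a second subspace with $\dim \tS = \dim \cS < n$, and mark the
quantities that belong to it with a tilde. The largest principal angle
$\theta \in [0, \pi/2]$ between the two subspaces is given by (see \cite{GVL})
\begin{equation}\label{eq:gap}
  \sin \theta = \norm{\pi(\cS) - \pi(\tS)} \,.
\end{equation}
We use \eqref{eq:chain} in the equivalent form
\begin{equation}\label{eq:deviation}
  \mu_k^{-1/2} = \max_{\Anorm{v} = 1} \norm{v - \pi(\cS) v} \,.
\end{equation}
Thus $\mu_k^{-1/2}$ is the largest Euclidean distance from $\cS$ of a point of
the fixed ellipsoid $\Anorm{v} = 1$. The triangle inequality, applied as in
\cite[Lemma~4.1]{KR}, shows how this distance changes with $\cS$.

\begin{theorem}[{\cite[Lemma~4.1 and Theorem~4.2]{KR}}]\label{thm:perturbation}
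  Let $\cS, \tS \subsetneq \K^n$ be subspaces of the same dimension with
  largest principal angle $\theta$. Then
  \begin{equation}\label{eq:lipschitz}
    \bigl| \tilde\mu_k^{-1/2} - \mu_k^{-1/2} \bigr|
    \le \lambda_n^{-1/2} \sin \theta \,.
  \end{equation}
  In particular,
  $\tilde\mu_k^{-1} \le (\mu_k^{-1/2} + \lambda_n^{-1/2} \sin\theta)^2
  = \mu_k^{-1} + \mathcal{O}(\theta)$ as $\theta \to 0$, and
  \[
    \tilde\kappa_\eff \le \widetilde{K}
    \le \Bigl( \sqrt{K} + \sqrt{\lambda_1/\lambda_n} \, \sin\theta \Bigr)^2 \,.
  \]
\end{theorem}
\begin{proof}
  If $\Anorm{v} = 1$, then $\norm{v} \le \lambda_n^{-1/2}$. By \eqref{eq:gap},
  the vectors $v - \pi(\cS) v$ and $v - \pi(\tS) v$ therefore differ by at most
  $\lambda_n^{-1/2} \sin\theta$ in norm. Taking maxima as in
  \eqref{eq:deviation} gives \eqref{eq:lipschitz}. For the last claim, multiply
  by $\sqrt{\lambda_1}$ and use Theorem~\ref{thm:main}.
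\end{proof}

For the deflation of eigenvectors we work from \eqref{eq:deviation} directly.
This avoids computing the unperturbed constant $K$, and it removes the term
that is linear in $\theta$.

\begin{proposition}\label{prop:eigenvectors}
  Let $1 \le k < n$ and $\cS = \Span\{q_{k+1}, \dots, q_n\}$. Let $\tS$ be a
  subspace of the same dimension, with largest principal angle $\theta$ to
  $\cS$. Then
  \begin{equation}\label{eq:quadratic}
    \tilde\mu_k^{-1}
    \le \frac{\cos^2\theta}{\lambda_k} + \frac{\sin^2\theta}{\lambda_n} \,,
  \end{equation}
  and consequently
  \begin{equation}\label{eq:kappa}
    \tilde\kappa_\eff
    \le \frac{\lambda_1}{\lambda_k} \cos^2\theta
      + \frac{\lambda_1}{\lambda_n} \sin^2\theta
    \le \Biggl( \sqrt{\frac{\lambda_1}{\lambda_k}}
      + \sqrt{\frac{\lambda_1}{\lambda_n}} \, \sin\theta \Biggr)^2 \,.
  \end{equation}
\end{proposition}
\begin{proof}
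  Let $v$ attain the maximum in \eqref{eq:deviation} for $\tS$, and put
  $u = v - \pi(\tS) v$. Then $\Anorm{v} = 1$ and
  $\tilde\mu_k^{-1} = \norm{u}^2 = \dotp{v}{u} = \dotp{v}{A^{-1} u}_A$. The
  Cauchy--Schwarz inequality and the expansion of $u$ in $q_1, \dots, q_n$ give
  \[
    \norm{u}^4 \le \dotp{A^{-1} u}{u}
    \le \lambda_k^{-1} \norm{u}^2
      + (\lambda_n^{-1} - \lambda_k^{-1}) \norm{\pi(\cS) u}^2 \,.
  \]
  Since $\pi(\tS) u = 0$, equation \eqref{eq:gap} implies
  $\norm{\pi(\cS) u} \le \norm{u} \sin\theta$. Division by $\norm{u}^2$ proves
  \eqref{eq:quadratic}. The first inequality in \eqref{eq:kappa} follows from
  $\tilde\mu_1 \le \lambda_1$, and the second by expanding the square.
\end{proof}

The outer inequality in \eqref{eq:kappa} is \cite[Proposition~4.3]{KR}. We do
not claim \eqref{eq:quadratic} as a new inequality. By the inversion formula
mentioned in the introduction, $\tilde\mu_k^{-1}$ is a Ritz value of $A^{-1}$
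on $\tS^\perp$, so \eqref{eq:quadratic} is an instance of the sine-squared
bounds for the Rayleigh--Ritz method; see Knyazev and Argentati \cite{KA} and
the references there.

\begin{remark}
  The bound \eqref{eq:quadratic} is attained for every $A$, $k$ and $\theta$.
  Let
  \[
    \cS_\theta = \Span\{ q_{k+1}, \dots, q_{n-1},\;
      \sin\theta \, q_k + \cos\theta \, q_n \} \,, \qquad
    u = \cos\theta \, q_k - \sin\theta \, q_n \,.
  \]
  The subspace $\tS = \cS_\theta$ arises from $\cS$ by turning one basis vector
  through the angle $\theta$, and $u$ is a unit vector orthogonal to it. Let
  $c$ be the right-hand side of \eqref{eq:quadratic} and $v = A^{-1} u$. Then
  $\Anorm{v}^2 = c$ and $\norm{v - \pi(\tS) v} \ge |\dotp{v}{u}| = c$, so
  \eqref{eq:chain} gives $\tilde\mu_k^{-1} \ge c$.

  If $k \ge 2$, then $q_1$ is $A$-orthogonal to $\tS$. Hence
  $\tilde\mu_1 = \lambda_1$, and the first inequality in \eqref{eq:kappa} is an
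  equality as well. Finally, if $\lambda_k > \lambda_n$, then $c$ has non-zero
  derivative at every angle $\varphi \in (0, \pi/2)$. Comparing $\cS_\varphi$
  with $\cS_{\varphi + \theta}$ shows that the linear order in
  Theorem~\ref{thm:perturbation} cannot be improved for general subspaces.
\end{remark}

\section{Conclusions}

For a self-adjoint positive definite matrix and a proper deflation subspace,
the smallest non-zero eigenvalue of the deflated matrix and the weak
approximation constant come from the same minimization problem. In the first
case it is carried out over $\cS$ and then over $\cS^\perp$, and in the second
over both at once. This proves the theorem of Kahl and Rittich from Rayleigh's
principle and orthogonal decomposition alone, and their perturbation bounds
follow in a few lines.

\end{document}
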